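\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\1}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{A non-stationary Kesten theorem and the tails of $GARCH$ processes with irrational period}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the tails of affine recursions whose non-negative matrix coefficients are independent but not identically distributed. We assume a uniform minorization condition and uniformly bounded moments of some order larger than $\kappa>0$. We prove that the tail is regularly varying with index $\kappa$ if and only if the $\kappa$-th moments of the matrix products have exponential rate zero. No periodicity or stationarity is needed. When the laws are driven continuously by a minimal, uniquely ergodic system, the tail is asymptotically Pareto at every phase if and only if these moments stay bounded away from zero and infinity.

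The assumptions cover $GARCH(p,q)$ processes with bounded time-varying coefficients, provided that the intercept and the first $ARCH$ coefficient are bounded away from zero, and that the innovation has a moment of order above $2\kappa$ and a density bounded below on some interval. For smooth quasi-periodic coefficients, each positive or identically zero, the Pareto law holds for all models with tail index $\kappa$ and all phases if and only if the frequency is Diophantine.

\medskip
\noindent\textbf{AMS (2020) Subject Classification.} Primary 60H25, 62M10; Secondary 60G70, 37A20.
\end{abstract}

\section{Introduction}

Let $(x_t)_{t\in\Z}$ be a $GARCH(p,q)$ process whose coefficients are deterministic functions of time:
\begin{equation}\label{model}
x_t=\varepsilon_t\sqrt{h_t},\qquad
h_t=\alpha_0(t)+\sum_{i=1}^{p}\alpha_i(t)x_{t-i}^2+\sum_{j=1}^{q}\beta_j(t)h_{t-j}.
\end{equation}
Here $(\varepsilon_t)$ is i.i.d. We write $\eta_t=\varepsilon_t^2$ and make two assumptions.

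\medskip
\noindent\textbf{[B.0]} The coefficients are non-negative and bounded, $\inf_t\alpha_0(t)>0$ and $\inf_t\alpha_1(t)>0$.

\smallskip
\noindent\textbf{[B.1]} $E\eta_0^{s_*}<\infty$ for some $s_*>0$, and the law of $\eta_0$ dominates a positive multiple of Lebesgue measure on some interval.

\medskip
\noindent The orders may therefore change with time, and Gaussian, Student and uniform innovations are allowed.

When the coefficients have an integer period, Bibi and Aknouche (2007) stack the seasons of one cycle. This gives a recursion with i.i.d. matrices, from which they obtain conditions for stationarity and for finite even moments. The object behind such moment conditions is the tail of $h_t$. For i.i.d. matrices, the theorem of Kesten (1973) gives a Pareto tail $Cu^{-\kappa}$; see also Goldie (1991), Basrak, Davis and Mikosch (2002) and Buraczewski, Damek and Mikosch (2016). Stacking is impossible when the seasonal cycle is incommensurable with the sampling interval, when two incommensurable cycles are superposed, or when regimes follow an irregular calendar. We determine how much of Kesten's theorem remains true in these cases. Under [B.0] and [B.1], and for $0<\kappa<s_*$, the answer has three parts.

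\begin{description}
\item[1.] For \emph{arbitrary} coefficient sequences, $h_t$ is regularly varying with index $\kappa$ if and only if the logarithm of the $\kappa$-th moment of the product of the last $n$ state matrices is $o(n)$. Moreover, the crude estimate $P(h_t>u)=u^{-\kappa+o(1)}$ already implies regular variation.
\item[2.] For continuous quasi-periodic coefficients, the tail is Pareto with index $\kappa$ at every phase if and only if that logarithm is $O(1)$.
\item[3.] For smooth quasi-periodic coefficients, each positive or identically zero, $o(n)$ always improves to $O(1)$ exactly when the frequency is Diophantine. At other frequencies the Pareto law can fail even for a $GARCH(1,1)$ model with sinusoidal coefficients.
\end{description}

\noindent The first two statements are proved for general non-negative matrix recursions under conditions [A.1] and [A.2] below. In the i.i.d. case, [A.2] is more restrictive than Kesten's non-arithmeticity assumption.

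The closest earlier results concern Markov-dependent coefficients (de Saporta, 2005; Roitershtein, 2007; Collamore, 2009). They average over a finite or Harris recurrent modulating chain and obtain Pareto tails. They do not apply to a fixed aperiodic sequence of regimes, nor to an irrational rotation, which is not Harris recurrent. For time-varying coefficients, mixing and ergodicity have been studied by Fryzlewicz and Subba Rao (2011) and by Doukhan, Neumann and Truquet (2020). Gorodetski and Kleptsyn (2022) prove a non-stationary version of Furstenberg's theorem on the growth of matrix products. Non-constant slowly varying factors are known to arise with i.i.d. coefficients for other reasons, such as borderline moments (Kevei, 2015) or triangular matrices (Damek and Zienkiewicz, 2018; Damek and Matsui, 2021).

The usual proofs rest on a renewal theorem, which would produce a limit for $u^\kappa P(h_t>u)$. Here that limit need not exist, so we compare the tail directly at two levels. The comparison holds up to a negligible error, as in the ratio limit theorem of Chung and Erd\H{o}s (1951). We also use Kesten's change of measure, Goldie's telescoping sum, and the splitting of Nummelin (1978). Regeneration was applied to Kesten's theorem by Alsmeyer and Mentemeier (2012).

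Section 2 gives the vector representation, and Section 3 studies the moments of matrix products. Regular variation is characterized in Section 4 and Pareto tails in Section 5. Section 6 treats irrational periods, and Section 7 concludes.

We use the following notation. For a non-negative row vector $v\in\R^d$, $|v|$ is the sum of its entries, and $\Delta=\{v\geq0:|v|=1\}$. For a non-negative matrix or column vector, $\|A\|=\max_{v\in\Delta}|vA|$. Inequalities between vectors are entrywise. The letters $c,C$ denote positive constants and $\rho$ a constant in $(0,1)$; they may change from line to line. We write $a\asymp b$ for $cb\leq a\leq Cb$. A variable $Y\geq0$ is \emph{regularly varying with index $\kappa$} if $P(Y>au)/P(Y>u)\to a^{-\kappa}$ as $u\to\infty$ for every $a>0$. It has a \emph{Pareto tail} if $u^\kappa P(Y>u)$ has a limit in $(0,\infty)$.

\section{The Markovian representation}

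After padding with zeros we may take $p=q\geq1$. Put $d=2p$ and
\[
Y_t=(x_t^2,\dots,x_{t-p+1}^2,h_t,\dots,h_{t-p+1})',\qquad
c_t=(\alpha_1(t),\dots,\alpha_p(t),\beta_1(t),\dots,\beta_p(t)).
\]
Let $e_t$ be the column with $\eta_t$ in position $1$, with $1$ in position $p+1$, and with zeros elsewhere. Let $\Sigma$ be the matrix that shifts each half of a column down by one place, so that $\Sigma^p=0$. Then \eqref{model} becomes
\begin{equation}\label{state}
Y_t=\phi_tY_{t-1}+\alpha_0(t)e_t,\qquad \phi_t=\Sigma+e_tc_t .
\end{equation}
We always consider the causal solution $Y_t=\sum_{n\geq0}\phi_t\cdots\phi_{t-n+1}\alpha_0(t-n)e_{t-n}$. Its entries lie a priori in $[0,\infty]$, and their finiteness will be part of our conclusions.

More generally, let $(A_n,B_n)_{n\geq1}$ be independent pairs, each made of a non-negative $d\times d$ matrix and a non-negative column. The index $n$ runs into the past. Set
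\begin{equation}\label{series}
\Pi_{k,n}=A_{k+1}\cdots A_n,\qquad X_k=\sum_{n\geq k}\Pi_{k,n}B_{n+1},
\end{equation}
where $\Pi_{k,k}$ is the identity. Thus $X_k=A_{k+1}X_{k+1}+B_{k+1}$. We assume that there are $s_*>0$, $\delta\in(0,1)$, deterministic vectors $w_n\in\Delta$, and a variable $U$, uniform on a non-degenerate compact interval, such that the following hold for every $n$.

\medskip
\noindent\textbf{[A.1]} The smallest $\zeta_n$ such that $vA_n\leq\zeta_nw_n$ for all $v\in\Delta$ satisfies $E\zeta_n^{s_*}+E\|B_n\|^{s_*}\leq1/\delta$.

\smallskip
\noindent\textbf{[A.2]} For all $v\in\Delta$,
\[
P(vB_n\geq\delta)\geq\delta,\qquad P(vA_n\in\cdot)\geq\delta\,P\big(\sigma_n(v)e^{U}W_n\in\cdot\big).
\]
Here $\sigma_n:\Delta\to[\delta,1/\delta]$ is measurable, and $W_n$ is a random row vector, independent of $U$, with $\delta w_n\leq W_n\leq w_n/\delta$.

\medskip
\noindent If $w_n=(1/d,\dots,1/d)$, then [A.1] is just a uniform moment bound. Other choices of $w_n$ allow zero columns.

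\begin{lemma}\label{Lgarch}
Assume \textup{[B.0]} and \textup{[B.1]}. There is an integer $\ell$ such that, for every $t$, the pairs obtained by iterating \eqref{state} $\ell$ times,
\[
Y_{t-(n-1)\ell}=A_nY_{t-n\ell}+B_n,
\]
satisfy \textup{[A.1]} and \textup{[A.2]}. The integer $\ell$, the constant $\delta$ and the law of $U$ depend only on $p$, $s_*$, the bounds in \textup{[B.0]} and the law of $\eta_0$.
\end{lemma}

\begin{proof}
Take a block of $\ell\geq3p$ consecutive dates and renumber them $j=1,\dots,\ell$, backwards from the latest. For $v\in\Delta$ let $G_j=v\phi_1\cdots\phi_{j-1}e_j$. By induction, $v\phi_1\cdots\phi_j=v\Sigma^j+\sum_{i\leq j}G_ic_i\Sigma^{j-i}$. Hence
\begin{gather}
G_j=(v_j\eta_j+v_{p+j})\1_{\{j\leq p\}}+\sum_{i=1}^{\min(p,j-1)}\big(\alpha_i(j-i)\eta_j+\beta_i(j-i)\big)G_{j-i},\label{G}\\
vA=\sum_{j=\ell-p+1}^{\ell}G_jc_j\Sigma^{\ell-j},\qquad vB=\sum_{j=1}^{\ell}\alpha_0(j)G_j.\label{AB}
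\end{gather}
Choose $w$ proportional to $\sum_{j>\ell-p}c_j\Sigma^{\ell-j}$, a vector whose norm lies in $[c,C]$. For fixed $\ell$ we have $G_j\leq C\prod_{i\leq\ell}(1+\eta_i)$, which gives [A.1].

Let $\eta_*>0$ be the midpoint of the interval in [B.1], and let $\bar G_j(v)$ be the value of $G_j$ when all $\eta_i$ equal $\eta_*$. In this paragraph the constants do not depend on $\ell$. Since $\alpha_1$ is bounded below, $\bar G_j\geq c\bar G_{j-1}$ for $j\geq2$. It follows that $\bar G_j\leq C\bar G_{j-1}$ for $j>p$. Also $\bar G_p(v)\geq c$, because $v_j+v_{p+j}\geq1/p$ for some $j\leq p$. Let $\Gamma_j>0$ be the value of $\bar G_j$ at the $(p+1)$-th basis vector, and put $R_j=\bar G_j(v)/\Gamma_j$. Then $R_j\in[c,C]$ for $p\leq j<2p$. For $j>p$, \eqref{G} expresses $R_j$ as a convex combination of $R_{j-1},\dots,R_{j-p}$, with weight at least $c$ on $R_{j-1}$. So $R_j\in[c,C]$ for all $j\geq p$, and the oscillation over $p$ consecutive indices shrinks by a factor $1-c^p$ every $p$ steps.

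Put $\sigma(v)=R_{\ell-p}$ and $g_j=G_j/(\sigma(v)\Gamma_j)$. Given $\epsilon>0$, choose $\ell$ so that $|R_j/\sigma(v)-1|\leq\epsilon/2$ for $\ell-2p<j\leq\ell-p$. Each $G_j$ is a polynomial of degree at most $\ell$ in the $\eta_i$, with non-negative coefficients. Hence $|g_j-1|\leq\epsilon$ for these $j$ whenever $\eta_1,\dots,\eta_{\ell-p}$ are close enough to $\eta_*$. This event has probability at least $c$, and $vB\geq c$ on it.

For $j>\ell-p$, equation \eqref{G} reads
\[
g_j=\sum_{i=1}^p(a_{ji}\eta_j+b_{ji})g_{j-i},\qquad a_{ji},b_{ji}\geq0,\qquad\sum_{i=1}^p(a_{ji}\eta_*+b_{ji})=1,
\]
where $a_{j1}$ is bounded below independently of $\ell$ and $\epsilon$. Suppose that the preceding $p$ values lie in $[1-\epsilon,1+\epsilon]$. Then $g_j$ is an affine function of $\eta_j$, with slope bounded above and below, and its value at $\eta_*$ lies in $[1-\epsilon,1+\epsilon]$. If $\epsilon$ was chosen small enough, the conditional law of $g_j$ therefore dominates a multiple of Lebesgue measure on this interval.

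Thus the law of $(g_j)_{\ell-p<j\leq\ell}$ dominates a multiple of Lebesgue measure on $[1-\epsilon,1+\epsilon]^p$. It then dominates a multiple of the law of $e^Ug^*$, where $g^*$ is uniform on $[1-\epsilon,1]^p$ and $U$ is independent and uniform on $[0,\log(1+\epsilon)]$. By \eqref{AB}, condition [A.2] holds with $W=\sum_{j>\ell-p}g_j^*\Gamma_jc_j\Sigma^{\ell-j}$.
\end{proof}

\section{Moments of the matrix products}

Throughout Sections 3--5 we assume [A.1] and [A.2]. Fix $z\in\Delta$ and define, for $0<s<s_*$,
\[
H_{k,n}(v)=E|v\Pi_{k,n}|^s,\qquad L_{k,n}(s)=\log E|z\Pi_{k,n}|^s .
\]
The constants in this section are uniform in $z$, in the time indices, and in $s$ within any compact subinterval of $(0,s_*)$.

\begin{lemma}\label{Ladd}
For $v\in\Delta$ and $k\leq j\leq n$, we have $H_{k,n}(v)\asymp E\|\Pi_{k,n}\|^s\asymp e^{L_{k,n}(s)}$ and
\begin{equation}\label{add}
|L_{k,k+1}(s)|\leq C,\qquad |L_{k,n}(s)-L_{k,j}(s)-L_{j,n}(s)|\leq C .
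\end{equation}
\end{lemma}

\begin{proof}
Let $n>k$. The function $H_{k+1,n}$ is increasing and homogeneous of degree $s$. So [A.1] and [A.2] give
\[
H_{k,n}(v)=EH_{k+1,n}(vA_{k+1})\asymp H_{k+1,n}(w_{k+1}).
\]
The right side does not depend on $v$, and it equals $1$ if $n=k+1$. The comparison with $E\|\Pi_{k,n}\|^s$ follows because the norm is attained at a basis vector. Finally, $H_{k,n}(z)=EH_{j,n}(z\Pi_{k,j})\asymp H_{k,j}(z)H_{j,n}(z)$.
\end{proof}

The vectors $V_j=z\Pi_{k,j}$, $j\geq k$, form a Markov chain absorbed at $0$. While $V_j\neq0$, put
\[
Z_j=V_j/|V_j|,\qquad S_j=\log|V_j|,\qquad \xi_j=S_j-S_{j-1}.
\]
By [A.2], a chain with the same law can be built from independent Bernoulli variables $\chi_j$ of mean $\delta$ and independent copies $U_j$ of $U$. If $\chi_j=1$, set $V_j=|V_{j-1}|\sigma_j(Z_{j-1})e^{U_j}W_j$. If $\chi_j=0$, draw $V_j/|V_{j-1}|$ from the normalized remainder of the law of $Z_{j-1}A_j$. The directions do not depend on the $U_j$. Therefore
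\begin{equation}\label{split}
V_n=e^{T_n}V_n^*,\qquad T_n=\sum_{k<j\leq n}\chi_jU_j,\qquad J_n=\sum_{k<j\leq n}\chi_j,
\end{equation}
where, given $(J_n,V_n^*)$, the variable $T_n$ is a sum of $J_n$ independent copies of $U$.

Let $Q=Q^s_{k,n}$ be the probability with density $|V_n|^s/H_{k,n}(z)$. Under $Q$, the $j$-th transition is weighted by $H_{j,n}(V_j)/H_{j-1,n}(V_{j-1})\asymp e^{s\xi_j}$. Hence
\begin{equation}\label{tilt}
Q(\chi_j=1\mid\text{past})\geq c,\qquad E_Q\big(e^{c|\xi_j|}\mid\text{past}\big)\leq C .
\end{equation}
The second bound uses the moments of $\zeta_j$ of orders $s\pm c\in(0,s_*)$. By homogeneity, $(Z_j)$ is a Markov chain under $Q$, and the law of $Z_j$ given $\chi_j=1$ does not depend on the past. This is Doeblin's condition, so
\begin{equation}\label{doeblin}
\big\|Q(Z_{j+i}\in\cdot\mid Z_j=v)-Q(Z_{j+i}\in\cdot\mid Z_j=v')\big\|_{TV}\leq C\rho^{i}.
\end{equation}

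The next lemma is a variance estimate of a kind familiar for inhomogeneous chains; see Dolgopyat and Sarig (2023).

\begin{lemma}\label{Lconv}
We have $c(n-k)\leq L_{k,n}''(s)\leq C(n-k)$. For $0<s<s'<s_*$ there is $c=c(s,s')>0$ such that
\begin{equation}\label{conv}
\frac{L_{k,n}(s)}{s}\leq\frac{L_{k,n}(s')}{s'}-c(n-k),\qquad
L_{k,n}'(s')\geq\frac{L_{k,n}(s')}{s'}+c(n-k).
\end{equation}
\end{lemma}

\begin{proof}
Write $L=L_{k,n}$. Then $L'(s)=E_QS_n$ and $L''(s)=\operatorname{Var}_QS_n$. By \eqref{tilt} and \eqref{doeblin}, $|\operatorname{Cov}_Q(\xi_i,\xi_j)|\leq C\rho^{|i-j|}$, which gives the upper bound. Under $Q$ and given $(J_n,V_n^*)$, the variable $T_n$ is a sum of $J_n$ independent variables with density proportional to $e^{sy}$ on the range of $U$. So $\operatorname{Var}_QS_n\geq cE_QJ_n\geq c(n-k)$.

Since $L$ is convex and $L(0+)\leq0$, we have $L'(s)\geq L(s)/s$. Taylor's formula on $[s,s']$ now gives $L(s')\geq(s'/s)L(s)+c(n-k)$, which is the first inequality in \eqref{conv}. The second follows from it and from $L'(s')\geq(L(s')-L(s))/(s'-s)$.
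\end{proof}

\section{Necessary and sufficient conditions for regular variation}

Fix $\kappa\in(0,s_*)$. The chain $V_n$ now starts at time $k=0$. Our criterion is
\begin{equation}\label{crit}
\lim_{n\to\infty}\frac1n\log E\|A_1\cdots A_n\|^\kappa=0 .
\end{equation}
By Lemma \ref{Ladd}, it is equivalent to $L_{0,n}(\kappa)=o(n)$, and it is unaffected by deleting finitely many initial factors. We first show that it is equivalent to
\begin{equation}\label{crude}
\lim_{u\to\infty}\frac{\log P(zX_0>u)}{\log u}=-\kappa .
\end{equation}

\begin{lemma}\label{Lcrude}
Under \eqref{crit}, for each $s\in(0,\kappa)$ the moments $E\|X_n\|^s$ are finite and at most $e^{o(n)}$. Moreover, \eqref{crude} holds.
\end{lemma}

\begin{proof}
For each $\epsilon>0$, \eqref{add} gives $L_{n,j}(\kappa)\leq2\epsilon n+\epsilon(j-n)+C_\epsilon$ for $j\geq n$. If $\epsilon$ is small, \eqref{conv} yields
\[
E\|\Pi_{n,j}B_{j+1}\|^s\leq C_\epsilon e^{2\epsilon n-c(j-n)} .
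\]
Sum over $j$, using subadditivity if $s\leq1$ and Minkowski's inequality otherwise. This proves the moment bound. Markov's inequality then gives the upper bound in \eqref{crude}.

For the lower bound, put $m_n=L_{0,n}'(\kappa)$. By \eqref{conv}, $m_n\geq cn$ for large $n$. Near $\kappa$, the function $L_{0,n}-L_{0,n-1}$ is bounded and has second derivative $O(n)$. Taylor's formula with a step of order $n^{-1/2}$ gives $|m_n-m_{n-1}|\leq C\sqrt n$.

Fix $\epsilon>0$, let $y\to\infty$, and let $n$ be the first index with $m_n\geq(1+\epsilon)y$. Then $n=O(y)$ and $m_n=(1+\epsilon)y+O(\sqrt y)$. By Chebyshev's inequality and Lemma \ref{Lconv}, the event
\[
\{y+\log(1/\delta)<S_n\leq(1+2\epsilon)y\}
\]
has $Q^\kappa_{0,n}$-probability at least $1/2$ for large $y$. Since $zX_0\geq V_nB_{n+1}$, condition [A.2] gives
\[
P(zX_0>e^y)\geq\frac\delta2\exp\{L_{0,n}(\kappa)-\kappa(1+2\epsilon)y\}.
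\]
As $L_{0,n}(\kappa)=o(y)$ and $\epsilon$ is arbitrary, \eqref{crude} follows.
\end{proof}

\begin{lemma}\label{Lnec}
Condition \eqref{crude} implies \eqref{crit}.
\end{lemma}

\begin{proof}
We show that if the moments dip exponentially, then some level is reached too rarely. For $s<\kappa$, \eqref{crude} gives $E(zX_0)^s<\infty$. Since $zX_0\geq V_nB_{n+1}$, it follows that $\sup_nL_{0,n}(s)<\infty$. Applying \eqref{conv} with $s=\kappa/2$ and $s'=3\kappa/4$, we get
\begin{equation}\label{half}
L_{0,n}(\kappa/2)\leq C-c_0n\qquad\text{for some }c_0>0 .
\end{equation}

Let $I\subset(0,s_*)$ be a compact interval with $\kappa/2$ and $\kappa$ in its interior. On $I$, Lemmas \ref{Ladd} and \ref{Lconv} give $|L_{0,n+1}-L_{0,n}|\leq C$ and $|L_{0,n}'|+L_{0,n}''\leq Cn$. Suppose that \eqref{crit} fails. By the Arzel\`a--Ascoli theorem, along some sequence $N\to\infty$,
\[
N^{-1}L_{0,\lfloor tN\rfloor}(s)\longrightarrow F(t,s)
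\]
locally uniformly on $[0,\infty)\times I$, with $F(1,\kappa)\neq0$. The limit is continuous. It is differentiable in $s$ because of the bound on second derivatives. Also $F(0,\cdot)=0$, and $F(t,s)\leq0$ for $s\leq\kappa$.

Let $\mathcal Z=\{t:F(t,\kappa)=0\}$ and $m(t)=\partial_sF(t,\kappa)$. For $t<t'$ in $\mathcal Z$, the convex functions $N^{-1}L_{\lfloor tN\rfloor,\lfloor t'N\rfloor}$ converge to $F(t',\cdot)-F(t,\cdot)$. Their derivatives at $\kappa$ therefore converge too, and \eqref{conv} gives
\[
m(t')-m(t)\geq c(t'-t).
\]
So $m$ is strictly increasing on $\mathcal Z$, with $m(0)=0$. The closed set $\mathcal Z$ contains $0$ but not $1$. Take $y$ slightly larger than the value of $m$ at the last point of $\mathcal Z$ before $1$. Then $y>0$ and $y\notin m(\mathcal Z)$.

For every $t\geq0$ we now have
\[
\min_{s\in I}\{F(t,s)-sy\}<-\kappa y .
\]
Indeed, if $t\notin\mathcal Z$, take $s=\kappa$. If $t\in\mathcal Z$, the expression in braces equals $-\kappa y$ at $s=\kappa$ and has non-zero derivative there.

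Choose $t_0$ with $c_0t_0>\kappa y+1$. By continuity, the minimum is at most $-\kappa y-\epsilon$ on $[0,t_0]$, for some $\epsilon\in(0,1)$. Since $\sum_{n\geq0}(n+1)^{-2}<2$,
\[
P(zX_0>2e^{Ny})\leq\sum_{n\geq0}P\Big(V_nB_{n+1}>\frac{e^{Ny}}{(n+1)^2}\Big)
\leq C\sum_{n\geq0}(n+1)^{2s_*}\min_{s\in I}e^{L_{0,n}(s)-sNy}.
\]
Use the convergence to $F$ for $n\leq t_0N$, and \eqref{half} for $n>t_0N$. The sum is at most $e^{-N(\kappa y+\epsilon)+o(N)}$, which contradicts \eqref{crude}.
\end{proof}

The next lemma is the main step. It uses only a short initial stretch of the product, and needs no information on the remaining factors beyond Lemma \ref{Lcrude}.

\begin{lemma}\label{Lrv}
Under \eqref{crit}, $zX_0$ is regularly varying with index $\kappa$.
\end{lemma}

\begin{proof}
Fix $a\in\R$ and $\epsilon>0$. Let $f_j$ be the density of a sum of $j$ independent copies of $U$. Put $K(s)=\log Ee^{sU}$ and $\mu=K'(\kappa)$. The local central limit theorem, applied to the tilted densities $e^{sy-jK(s)}f_j(y)$, gives
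\[
j^{-1}\log f_j(jK'(s))\longrightarrow K(s)-sK'(s).
\]
As a function of $K'(s)$, this limit is smooth with derivative $-s$. Each $f_j$ is log-concave, being a convolution of log-concave densities. Hence the derivatives converge locally uniformly. It follows that there is $\epsilon'>0$ such that, for all large $j$,
\begin{equation}\label{ratio}
f_j(y)\leq e^{\kappa a+\epsilon}f_j(y+a)\qquad\text{whenever }|y-j\mu|\leq\epsilon'j .
\end{equation}

Call a function of $u$ \emph{negligible} if it is $O(u^{-\kappa-c})$ for some $c>0$. Let $n=\lfloor\nu\log u\rfloor$ and write
\[
zX_0=D_n+V_nX_n,\qquad D_n=\sum_{j<n}V_jB_{j+1}.
\]
For a fixed $s_1\in(\kappa,s_*)$ we have $ED_n^{s_1}\leq C^n$. We may thus fix $\nu>0$ so small that $P(D_n>\epsilon u)$ is negligible.

To study the law of $V_nX_n$, realize $V_n$ as in \eqref{split}, independently of $X_n$. Consider the event
\[
\mathcal E=\{J_n\geq c_1n,\ |T_n-\mu J_n|\leq\epsilon'J_n\}.
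\]
Under $Q=Q^\kappa_{0,n}$, the count $J_n$ dominates a binomial variable, by \eqref{tilt}. Given $J_n$, the variable $T_n$ is a sum of $J_n$ bounded independent variables of mean $\mu$. For small $c_1$, Hoeffding's inequality therefore gives $Q(\mathcal E^c)\leq Ce^{-c_2n}$ with $c_2>0$. For $s<\kappa$, the inequalities of Markov and Jensen and Lemma \ref{Lcrude} yield
\[
P(V_nX_n>u,\ \mathcal E^c)\leq u^{-s}\big(e^{L_{0,n}(\kappa)}Q(\mathcal E^c)\big)^{s/\kappa}E\|X_n\|^s
\leq u^{-s(1+c_2\nu/\kappa)+o(1)} .
\]
This is negligible when $s$ is close enough to $\kappa$.

Now condition on $J_n=j\geq c_1n$ and on $V_n^*X_n=b$. By \eqref{ratio}, the conditional probability of $\{V_nX_n>u\}\cap\mathcal E$ is at most
\[
e^{\kappa a+\epsilon}\int\1_{\{e^yb>u\}}f_j(y+a)\,dy
=e^{\kappa a+\epsilon}\int\1_{\{e^yb>e^au\}}f_j(y)\,dy .
\]
Hence $P(V_nX_n>u,\ \mathcal E)\leq e^{\kappa a+\epsilon}P(V_nX_n>e^au)$. Combining the three estimates,
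\[
P(zX_0>(1+\epsilon)u)\leq e^{\kappa a+\epsilon}P(zX_0>e^au)+\text{a negligible term}.
\]
By \eqref{crude}, the last term is $o(P(zX_0>e^au))$. Given $r>0$, take $e^a=r(1+\epsilon)$, let $u\to\infty$ and then $\epsilon\to0$. We obtain
\[
\limsup_{u\to\infty}\frac{P(zX_0>u)}{P(zX_0>ru)}\leq r^\kappa .
\]
The same inequality with $1/r$ in place of $r$ gives the matching lower limit.
\end{proof}

\begin{theorem}[Regular variation]\label{Trv}
Assume \textup{[A.1]} and \textup{[A.2]}, and let $0<\kappa<s_*$. The following are equivalent.
\begin{description}
\item[1.] Condition \eqref{crit} holds.
\item[2.] $P(zX_0>u)=u^{-\kappa+o(1)}$ for some $z\in\Delta$.
\item[3.] For all $k\geq0$ and $v\in\Delta$, $vX_k$ is a.s. finite and regularly varying with index $\kappa$.
\end{description}
In that case, for all $v,v'\in\Delta$ and $n\geq0$, with $c,C$ independent of $v,v',n$,
\begin{equation}\label{compare}
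ce^{L_{0,n}(\kappa)}\leq\liminf_{u\to\infty}\frac{P(vX_0>u)}{P(v'X_n>u)}
\leq\limsup_{u\to\infty}\frac{P(vX_0>u)}{P(v'X_n>u)}\leq Ce^{L_{0,n}(\kappa)} .
\end{equation}
\end{theorem}

\begin{proof}
Lemmas \ref{Lcrude}--\ref{Lrv} give the equivalence, since \eqref{crit} depends neither on $z$ nor on the starting index.

For \eqref{compare} we use Breiman's lemma (Buraczewski, Damek and Mikosch, 2016, Lemma B.5.1). It states that $P(\xi Y>u)\sim E\xi^\kappa P(Y>u)$ if $Y$ is regularly varying with index $\kappa$, and $\xi\geq0$ is independent of $Y$ and has a moment of order above $\kappa$. Take $Y=w_{n+1}X_{n+1}$ and $k\leq n$. By [A.1] and [A.2],
\[
c|v\Pi_{k,n}|\1_{\mathcal F}\,Y\leq vX_k\leq D+|v\Pi_{k,n}|\zeta_{n+1}Y .
\]
Here $ED^{s_*}<\infty$, and $\mathcal F=\{v\Pi_{k,n+1}\geq c|v\Pi_{k,n}|w_{n+1}\}$ has conditional probability at least $\delta$ given $\Pi_{k,n}$. So all limit points of $P(vX_k>u)/P(Y>u)$ are $\asymp e^{L_{k,n}(\kappa)}$. Apply this with $k=0$ and with $k=n$.
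\end{proof}

\begin{corollary}\label{Cgarch}
Assume \textup{[B.0]} and \textup{[B.1]}, and let $0<\kappa<s_*$. Then $h_t$ is regularly varying with index $\kappa$ for one $t$, or equivalently for all $t$, if and only if
\begin{equation}\label{critgarch}
\log E\|\phi_0\phi_{-1}\cdots\phi_{-n+1}\|^\kappa=o(n).
\end{equation}
This is also equivalent to $P(h_t>u)=u^{-\kappa+o(1)}$. It implies $P(x_t^2>u)\sim E\eta_0^\kappa\,P(h_t>u)$.
\end{corollary}

\begin{proof}
Adding one factor at either end of the product multiplies its $\kappa$-th moment by at most $C$. By Lemmas \ref{Lgarch} and \ref{Ladd}, adding a block of $\ell$ factors to a product of whole blocks multiplies it by at least $c$. So the left side of \eqref{critgarch} changes by $O(1)$ if $n$ is rounded to a multiple of $\ell$, or if the date $0$ is replaced by a fixed date $t$. Apply Theorem \ref{Trv} with $X_0=Y_t$, and then Breiman's lemma.
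\end{proof}

\begin{example}\label{Ex11}
For $p=q=1$ we have $\phi_t=e_tc_t$, and therefore
\begin{equation}\label{one}
\log E\|\phi_0\cdots\phi_{-n+1}\|^s=\sum_{j=0}^{n-1}\log E\big(\alpha_1(-j)\eta_0+\beta_1(-j)\big)^s+O(1).
\end{equation}
Regular variation with index $\kappa$ thus means that the terms of this sum have Ces\`aro mean zero at $s=\kappa$. Individual regimes may be explosive. On the other hand, let two regimes $(\alpha,\beta)$ and $(r\alpha,r\beta)$, $r\neq1$, alternate on the epochs $2^i\leq j<2^{i+1}$. Then the Ces\`aro means converge for no $s$, and $h_0$ has no tail index in $(0,s_*)$, even in the sense of \eqref{crude}.
\end{example}

\begin{remark}
Suppose that the coefficients form a stationary ergodic process, independent of the innovations and satisfying [B.0], as in a Markov-switching model. By Kingman's subadditive theorem, the conditional $\kappa$-th moments of the products have a deterministic exponential rate. If this rate is zero, Corollary \ref{Cgarch} shows that the law of $h_t$ \emph{given the path of regimes} is almost surely regularly varying with index $\kappa$. No mixing assumption on the regimes is needed.
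\end{remark}

\section{Existence of Pareto tails}

Let $\tau$ be a minimal, uniquely ergodic homeomorphism of a compact metric space $\Omega$, whose points we call phases. Let $(\mu_\omega)_{\omega\in\Omega}$ be a weakly continuous family of laws of $(A,B)$, all satisfying [A.1] and [A.2] with the same $s_*$, $\delta$ and $U$. Under $P_\omega$, the pair $(A_n,B_n)$ has law $\mu_{\tau^{n-1}\omega}$. By uniform integrability, $H_{k,n}(v)$ is jointly continuous in $(\omega,v)$.

We need a Perron--Frobenius lemma of the type used by Kifer (1996).

\begin{lemma}\label{Lpf}
Let $0<s<s_*$. There are continuous functions $\lambda(\omega)$ and $r(\omega,v)$, with $r$ homogeneous of degree $s$ in $v$ and $r\asymp|v|^s$, such that
\begin{equation}\label{eigen}
E_\omega r(\tau\omega,vA_1)=e^{\lambda(\omega)}r(\omega,v).
\end{equation}
Moreover, uniformly in $\omega$,
\begin{equation}\label{approx}
|L_{0,n}(s)-L_{1,n}(s)-\lambda(\omega)|\leq C\rho^n,\qquad
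\Big|L_{0,n}(s)-\sum_{j<n}\lambda(\tau^j\omega)\Big|\leq C .
\end{equation}
\end{lemma}

\begin{proof}
For $v\in\Delta$, the ratio $H_{k,n+1}(v)/H_{k,n}(v)$ is the expectation of $H_{n,n+1}(Z_n)$ for the tilted chain with horizon $n$, started from $v$ at time $k$. These ratios lie in $[c,C]$. By \eqref{doeblin}, they differ by at most $C\rho^n$ as $v$ ranges over $\Delta$ and $k$ over $\{0,1\}$. Hence the limits
\[
r(\omega,v)=\lim_n\frac{H_{0,n}(v)}{H_{0,n}(z)},\qquad
\lambda(\omega)=\lim_n\log\frac{H_{0,n}(z)}{H_{1,n}(z)}
\]
exist uniformly on $\Omega\times\Delta$, with error $O(\rho^n)$. Dividing $H_{0,n}(v)=E_\omega H_{1,n}(vA_1)$ by $H_{1,n}(z)$ and letting $n\to\infty$ gives \eqref{eigen}. Iterating \eqref{eigen} gives the last estimate.
\end{proof}

By unique ergodicity, the limit
\[
\Lambda(s)=\lim_{n\to\infty}n^{-1}\log E_\omega\|A_1\cdots A_n\|^s
\]
exists uniformly in $\omega$ and does not depend on $\omega$. It is convex, and $\Lambda(s)/s$ is strictly increasing by \eqref{conv}. So $\Lambda$ has at most one zero in $(0,s_*)$, and it has one if it takes both signs. If $\Lambda(\kappa)=0$, Theorem \ref{Trv} applies at every phase.

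We shall use the theorem of Gottschalk and Hedlund (1955). For a minimal homeomorphism of a compact metric space and a continuous function $\lambda$, it states that the sums $\sum_{j<n}\lambda(\tau^j\omega)$ are bounded for some $\omega$ if and only if $\lambda=\gamma-\gamma\circ\tau$ with $\gamma$ continuous.

\begin{theorem}[Pareto tails]\label{Tpareto}
In the setting of this section, suppose that $\Lambda(\kappa)=0$ with $0<\kappa<s_*$.
\begin{description}
\item[1.] If the sequence $\log E_\omega\|A_1\cdots A_n\|^\kappa$ is bounded for some $\omega$, then there is a continuous function $C_*>0$ on $\Omega\times\Delta$ such that
\[
\lim_{u\to\infty}u^\kappa P_\omega(zX_0>u)=C_*(\omega,z)\qquad\text{for all }\omega\text{ and }z .
\]
\item[2.] Otherwise, for all $\omega$ outside a meagre set and all $z\in\Delta$, the function $\log\{u^\kappa P_\omega(zX_0>u)\}$ is unbounded as $u\to\infty$.
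\end{description}
\end{theorem}

\begin{proof}
Since $L_{0,n}(\kappa)=o(n)$ uniformly in $\omega$, \eqref{conv} gives $L_{0,n}(s)\leq C_s-c_sn$ for each $s<\kappa$. Hence $\sup_\omega E_\omega\|X_0\|^s<\infty$, and the series \eqref{series} converges in probability uniformly in $\omega$. In particular, the laws of $X_0$ and of $(A_1,B_1,X_1)$ are weakly continuous in $\omega$.

\medskip
\noindent\textbf{1.} We compute the average of $e^{\kappa y}P_\omega(zX_0>e^y)$ over long intervals, and then remove the averaging by regular variation.

\smallskip
\emph{The tilted chain.} Take $s=\kappa$ in Lemma \ref{Lpf}. By \eqref{approx} and the Gottschalk--Hedlund theorem, $\lambda=\gamma-\gamma\circ\tau$. So $R(\omega,v)=e^{\gamma(\omega)}r(\omega,v)$ satisfies $E_\omega R(\tau\omega,vA_1)=R(\omega,v)$. We keep this $R$ for all starting vectors $z$. Let $Q$ be the law on paths whose density up to time $n$ is $R(\tau^n\omega,V_n)/R(\omega,z)$. The proofs of \eqref{tilt} and \eqref{doeblin} apply to $Q$, because $R$ is homogeneous and $R\asymp|v|^\kappa$.

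Under $Q$, the pair $\Xi_n=(\tau^n\omega,Z_n)$ is a homogeneous Markov chain on $\Omega\times\Delta$. By weak continuity and uniform integrability, its transition operator $\mathcal Q$ preserves continuous functions, and its drift $m(\omega,z)=E_QS_1$ is continuous. For continuous $f$, a fixed $v_0\in\Delta$ and $j\geq i$, \eqref{doeblin} gives
\[
\mathcal Q^jf(\omega,v)=\mathcal Q^if(\tau^{j-i}\omega,v_0)+O(\rho^i).
\]
Average over $j$, use unique ergodicity, and let $i\to\infty$. We find a constant $\pi(f)\geq\min f$ such that
\begin{equation}\label{erg}
\frac1N\sum_{j<N}\mathcal Q^jf\longrightarrow\pi(f)\quad\text{uniformly on }\Omega\times\Delta .
\end{equation}

From any starting point, $E_Qe^{-\kappa S_j/2}\leq Ce^{L_{0,j}(\kappa/2)}\leq Ce^{-cj}$. Thus $S_n\to\infty$ almost surely under $Q$, and $\pi(m)>0$ by Jensen's inequality. Also $\sum_jQ(S_j\leq1)\leq C$. The Markov property at the first visit to an interval then gives
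\begin{equation}\label{green}
\sum_{n\geq0}Q(S_n\in[y,y+1])\leq C\qquad(y\in\R).
\end{equation}

\smallskip
\emph{A formula for the tail.} For $v\in\Delta$ put
\[
\Psi(\omega,v,y)=\frac{e^{\kappa y}P_\omega(vA_1X_1\leq e^y<vX_0)}{R(\omega,v)},\qquad
g(\omega,v)=\int_\R\Psi(\omega,v,y)\,dy .
\]
By Fubini's theorem,
\[
\int_\R e^{(s-\kappa)y}\Psi(\omega,v,y)\,dy=\frac{E_\omega\{(vX_0)^s-(vA_1X_1)^s\}}{sR(\omega,v)} .
\]
The difference in braces is at most
\[
C\|B_1\|^s+C\1_{\{s>1\}}\|B_1\|\big(\zeta_1\|X_1\|\big)^{s-1}.
\]
Since $X_1$ is independent of $(A_1,B_1)$, this is bounded in $L^{1+c}$, uniformly in $\omega$ and in $s$ near $\kappa$. It follows that $g$ is continuous and that $\int e^{c|y|}\Psi\,dy\leq C$. By [A.2], $g>0$.

The variables $V_nX_n$ are the remainders of the series for $zX_0$, so they decrease to zero $P_\omega$-a.s. Decomposing according to the last $n$ for which $V_nX_n>e^y$, we obtain
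\begin{equation}\label{tele}
\Theta(y):=\frac{e^{\kappa y}P_\omega(zX_0>e^y)}{R(\omega,z)}=\sum_{n\geq0}E_Q\Psi(\Xi_n,y-S_n).
\end{equation}

\smallskip
\emph{Long averages.} Let $D=[y,y+K]$ with $y>0$ and $K\geq1$, and set
\[
\mathcal G(f)=\sum_{n\geq0}E_Q\{f(\Xi_n)\1_D(S_n)\}.
\]
By \eqref{green}, $\mathcal G(1)\leq CK$ and $\sum_nE_Qe^{-c\,\dist(S_n,\partial D)}\leq C$. We claim that, uniformly in $y$ and $K$,
\begin{equation}\label{three}
\int_D\Theta=\mathcal G(g)+O(1),\qquad K=\mathcal G(m)+O(1),\qquad
\mathcal G(\mathcal Qf)=\mathcal G(f)+O(\|f\|_\infty).
\end{equation}
For the first relation, integrate \eqref{tele} over $D$. For the second, let $l_n$ be the length of $D\cap(-\infty,S_n]$. Then $K=\sum_nE_Q(l_{n+1}-l_n)$, and we replace $l_{n+1}-l_n$ by $\xi_{n+1}\1_D(S_n)$. For the third, replace $\1_D(S_n)$ by $\1_D(S_{n+1})$ in $\mathcal G(\mathcal Qf)=\sum_nE_Q\{f(\Xi_{n+1})\1_D(S_n)\}$.

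In each case an error arises only from a displacement of size at least $\dist(S_n,\partial D)$. By the exponential bounds on $\Psi$ and $\xi_{n+1}$, the conditional error in the $n$-th term is at most $Ce^{-c\,\dist(S_n,\partial D)}$, multiplied by $\|f\|_\infty$ in the third case. Summing over $n$ proves \eqref{three}.

By the third relation, replacing $f$ by the average in \eqref{erg} changes $\mathcal G(f)$ by $O(N)$. So $\mathcal G(f)=\pi(f)\mathcal G(1)+o(K)$ as $K\to\infty$, uniformly in $y$. Applying this to $g$ and $m$, we get
\[
\lim_{K\to\infty}\ \sup_{y>0}\Big|\frac1K\int_y^{y+K}\Theta-\frac{\pi(g)}{\pi(m)}\Big|=0 .
\]
For fixed $K$, Theorem \ref{Trv} and the monotonicity of the tail show that $K^{-1}\int_y^{y+K}\Theta\sim\Theta(y)$ as $y\to\infty$. Hence $\Theta(y)\to\pi(g)/\pi(m)$. This proves the assertion, with $C_*=R\,\pi(g)/\pi(m)$.

\medskip
\noindent\textbf{2.} By \eqref{compare} with $n=0$, it suffices to treat one $z$. Let $\Omega_j$ be the set of $\omega$ such that
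\[
P_\omega(zX_0\geq u)\geq u^{-\kappa}/j\quad\text{and}\quad P_\omega(zX_0>u)\leq ju^{-\kappa}\qquad\text{for all }u\geq j .
\]
These sets are closed, by weak continuity. Their union contains every phase at which the function in the statement stays bounded. If the union is not meagre, some $\Omega_j$ contains a non-empty open set $O$. Take $\omega\in O$. By \eqref{compare}, $L_{0,n}(\kappa)$ is bounded along the times $n$ with $\tau^n\omega\in O$. These times have bounded gaps, by minimality. So \eqref{add} shows that the whole sequence is bounded, contrary to the hypothesis.
\end{proof}

\begin{remark}
If $\Omega$ is finite, $\Lambda(\kappa)=0$ says that $\lambda$ sums to zero over one cycle, so the first alternative always holds. Under [B.0] and [B.1], a periodic $GARCH$ process with $\Lambda(\kappa)=0$ therefore has a Pareto tail in every season.
\end{remark}

\section{Irrational periods}

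Let $\mathbb T^k=\R^k/\Z^k$, and let $\theta\in\R^k$ be such that $1,\theta_1,\dots,\theta_k$ are rationally independent. We consider \eqref{model} with
\begin{equation}\label{qp}
\alpha_i(t)=a_i(\omega+t\theta),\qquad\beta_j(t)=b_j(\omega+t\theta),\qquad\omega\in\mathbb T^k .
\end{equation}
This model has $k$ seasonal cycles, with periods $1/\theta_1,\dots,1/\theta_k$. The \emph{profile} $(a_i,b_j)$ consists of continuous non-negative functions with $a_0,a_1>0$. By Lemma \ref{Lgarch}, Section 5 applies with $\tau\omega=\omega-\ell\theta$.

For Gaussian innovations, the zero $\kappa$ of $\Lambda$ exists whenever the top Lyapunov exponent is negative. Indeed, some product then has a small moment, averaged over $\omega$, below one, so $\Lambda$ is negative near $0$. Also $\Lambda(s)\geq\ell\log E(\eta_0\min a_1)^s$, which tends to infinity with $s$.

Call the profile \emph{smooth} if each of its functions is $C^\infty$ and is either positive or identically zero. The frequency $\theta$ is \emph{Diophantine} if there are $c,N>0$ such that
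\[
\dist(j\cdot\theta,\Z)\geq c|j|^{-N}\qquad\text{for all }j\in\Z^k\setminus\{0\},
\]
where $|j|=\sum_i|j_i|$. Lebesgue almost every $\theta$ is Diophantine. The proof below uses the classical small divisor solution of $\lambda=\gamma-\gamma\circ\tau$. The point to be checked is that $\lambda$, which is defined only as a limit, is smooth.

\begin{theorem}[Diophantine criterion]\label{Tdio}
Assume \textup{[B.1]}. Fix $0<\kappa<s_*$, orders $p,q\geq1$, and $\theta$ as above. The following are equivalent.
\begin{description}
\item[1.] $\theta$ is Diophantine.
\item[2.] For every smooth profile with $\Lambda(\kappa)=0$, there is a continuous function $C_*>0$ on $\mathbb T^k$ such that
\[
P_\omega(h_t>u)\sim C_*(\omega+t\theta)\,u^{-\kappa}\qquad\text{for all }\omega\text{ and }t .
\]
\end{description}
If $\theta$ is not Diophantine, there is a smooth $GARCH(1,1)$ profile for which $h_0$ is regularly varying with index $\kappa$ at every phase, but has a Pareto tail only on a meagre set of phases.
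\end{theorem}

\begin{proof}
Let $\theta$ be Diophantine, and take a smooth profile with $\Lambda(\kappa)=0$. Every derivative of a function of the profile is bounded by a constant times that function. Now $|z\Pi_{0,n}|$ is a sum of products of at most $\ell n$ translates of these functions, with non-negative random coefficients that do not depend on $\omega$. Hence its derivatives of order $i$ in $\omega$ are bounded by $C_in^i|z\Pi_{0,n}|$. The same relative bound passes to its $\kappa$-th power and then to the expectation. So the derivatives of order $i\geq1$ of $L_{0,n}(\kappa)$, and likewise of $L_{1,n}(\kappa)$, are $O(n^i)$.

By \eqref{approx}, the Fourier coefficients of $\lambda$ therefore satisfy
\[
|\hat\lambda(j)|\leq C\rho^n+C_in^i|j|^{-i}\qquad(j\neq0,\ n\geq1,\ i\geq1).
\]
Taking $n=\lceil|j|^{1/2}\rceil$ shows that they decay faster than any power of $|j|$. Moreover $\hat\lambda(0)=\Lambda(\kappa)=0$. Since $\theta$ is Diophantine, the numbers
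\[
\hat\gamma(j)=\frac{\hat\lambda(j)}{1-\exp(-2\pi\mathrm i\,\ell j\cdot\theta)}\qquad(j\neq0)
\]
are absolutely summable. They define a continuous $\gamma$ with $\lambda=\gamma-\gamma\circ\tau$, so the first part of Theorem \ref{Tpareto} applies. Statement 2 follows, because $h_t$ at phase $\omega$ has the law of $h_0$ at phase $\omega+t\theta$.

Now suppose that $\theta$ is not Diophantine. Choose $j_n\in\Z^k$ with $2\leq|j_1|<|j_2|<\cdots$ and $\dist(j_n\cdot\theta,\Z)\leq|j_n|^{-n}$. The function
\[
\psi(\omega)=\sum_{n\geq1}|j_n|^{-n/2}\cos(2\pi j_n\cdot\omega)
\]
is $C^\infty$ and has mean zero. Choose $\alpha,\beta>0$ with $E(\alpha\eta_0+\beta)^\kappa=1$. Take $a_0=1$, $a_1=\alpha e^\psi$ and $b_1=\beta e^\psi$. By \eqref{one},
\begin{equation}\label{psi}
\log E_\omega\|\phi_0\cdots\phi_{-n+1}\|^\kappa=\kappa\sum_{i<n}\psi(\omega-i\theta)+O(1).
\end{equation}
So $\Lambda(\kappa)=0$. A continuous solution of $\psi(\omega)=\gamma(\omega)-\gamma(\omega-\theta)$ would satisfy $|\hat\gamma(j_n)|\geq c|j_n|^{n/2}$, which is impossible. By the Gottschalk--Hedlund theorem, \eqref{psi} is unbounded at every phase. Corollary \ref{Cgarch} and the second part of Theorem \ref{Tpareto} give the last assertion.

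Padding this profile with zeros does not change $h_t$. By Corollary \ref{Cgarch}, it also preserves $\Lambda(\kappa)=0$. So statement 2 fails for all orders.
\end{proof}

No elaborate profile is needed to see this effect. Take $\alpha,\beta>0$ with $E(\alpha\eta_0+\beta)^\kappa=1$, let $0<b<1$, and consider the sinusoidal $GARCH(1,1)$ model
\begin{equation}\label{sine}
\alpha_0(t)=1,\qquad(\alpha_1(t),\beta_1(t))=\big(1+b^2+2b\cos2\pi(\omega+t\theta)\big)(\alpha,\beta).
\end{equation}

\begin{theorem}[Sinusoidal coefficients]\label{Tsine}
Assume \textup{[B.1]}, let $0<\kappa<s_*$, and consider \eqref{sine}. For every irrational $\theta$ and every $\omega$, $h_0$ is regularly varying with index $\kappa$.
\begin{description}
\item[1.] For irrational $\theta$, put $\mathcal L(\theta)=\limsup_{j\to\infty}j^{-1}\log(1/\dist(j\theta,\Z))$. If $\mathcal L(\theta)<\log(1/b)$, the tail is Pareto at every phase. If $\mathcal L(\theta)>\log(1/b)$, it is Pareto only on a meagre set of phases.
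\item[2.] Suppose that $(1+b)^\kappa E(\alpha\eta_0+\beta)^{\kappa/2}<1$, which holds for small $b$. Let $\omega=0$, and let $\epsilon(u)>0$ tend to zero, however slowly. Then there is a dense $G_\delta$ set of irrational $\theta$ for which each of the inequalities
\[
P(h_0>u)>u^{-\kappa+\epsilon(u)},\qquad P(h_0>u)<u^{-\kappa-\epsilon(u)}
\]
holds for arbitrarily large $u$.
\end{description}
\end{theorem}

\begin{proof}
Formula \eqref{psi} holds with
\[
\psi(\omega)=\log|1+be^{2\pi\mathrm i\omega}|^2=-2\sum_{j\geq1}\frac{(-b)^j}{j}\cos2\pi j\omega .
\]
This function has mean zero, so Corollary \ref{Cgarch} gives regular variation.

\medskip
\noindent\textbf{1.} The formal solution of $\psi(\omega)=\gamma(\omega)-\gamma(\omega-\theta)$ has $|\hat\gamma(\pm j)|\asymp b^j/(j\dist(j\theta,\Z))$. These coefficients are summable in the first case and unbounded in the second. Apply the Gottschalk--Hedlund theorem and Theorem \ref{Tpareto}.

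\medskip
\noindent\textbf{2.} Let $\theta$ be a reduced fraction with denominator $n$. Then $\prod_{t=1}^n(1+be^{2\pi\mathrm it\theta})=1-(-b)^n$. By \eqref{one} and Corollary \ref{Cgarch}, $h_0$ is regularly varying with index $\kappa_n$ if $\kappa_n\in(0,s_*)$ solves
\[
\frac1s\log E(\alpha\eta_0+\beta)^s=-\frac2n\log\big(1-(-b)^n\big).
\]
The left side is continuous and strictly increasing in $s$, and it vanishes at $\kappa$. So a solution exists for all large $n$. It satisfies $\kappa_n<\kappa$ for odd $n$ and $\kappa_n>\kappa$ for even $n$. Consequently, for every integer $N$, both of the following sets are dense:
\begin{align*}
O_N^+&=\{\theta:P(h_0>u)>u^{-\kappa+\epsilon(u)}\text{ for some }u>N\},\\
O_N^-&=\{\theta:P(h_0\geq u)<u^{-\kappa-\epsilon(u)}\text{ for some }u>N\}.
\end{align*}
The series for $h_0$ is dominated termwise by $\sum_n(1+b)^{2n}\prod_{j=1}^n(\alpha\eta_{-j}+\beta)$, which converges a.s. by the assumption on $b$. Hence $h_0$ is a.s. continuous in $\theta$, and the sets $O_N^\pm$ are open. Intersect all of them with the irrationals and apply Baire's theorem.
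\end{proof}

\begin{remark}
Part 2 shows that no rate can be attached to the $o(1)$ in $P(h_0>u)=u^{-\kappa+o(1)}$, even for a single sinusoid. Part 1 shows that, at a fixed period with $0<\mathcal L(\theta)<\infty$, increasing the seasonal amplitude destroys the Pareto law while leaving the tail index unchanged.
\end{remark}

\section{Conclusion}

Kesten's theorem contains two assertions, regular variation and convergence of $u^\kappa P(X>u)$. Under our moment and minorization conditions, they separate once the coefficients cease to be periodic. The first holds exactly when the logarithms of the $\kappa$-th moments of the products are $o(n)$, whatever the sequence of regimes. For minimal, uniquely ergodic regimes, the second holds at all phases exactly when these logarithms are bounded. For $GARCH$ processes with smooth seasonal profiles, the two assertions agree for every profile precisely at Diophantine frequencies.

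Our conditions exclude discrete innovations. When the logarithms are unbounded, we have not found an explicit equivalent of the slowly varying factor, nor described the exceptional phases at which a Pareto tail may still occur.

\end{document}
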